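\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\newcommand{\ee}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\hh}{\mathbb H}
\newcommand{\rr}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\RR}{\mathcal R}
\newcommand{\KK}{\mathcal K}
\newcommand{\TT}{\mathcal T}

\title{Stopping Rules with the Exact Constant for Matrix Compressed Sensing and Quantum Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a sequential procedure that certifies the recovery of a quantum state in Frobenius norm from noisy random Pauli measurements. Its stopping time is optimal for each spectrum separately, and with leading constant one: above an explicit threshold, it needs no more measurements to first order than a statistician who is told all eigenvalues of the state and is not asked for a certificate. A strong converse shows that stopping earlier leads to failure with probability close to one. For states of unknown rank $k$ in dimension $d$, noise level $\sigma$ and accuracy $\epsilon$, this identifies the minimax stopping time as $(1+o(1))\sigma^2k(2d-k)/\epsilon^2$ in a wide range of parameters. The main tool transfers error bounds, with their constants, between matrix denoising and any design that has the restricted isometry property.
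\end{abstract}

\section{Introduction}

Suppose that a $d\times d$ density matrix $\theta$ is observed through the trace regression model
\begin{equation}\label{model}
Y_i=\tr(X^i\theta)+\varepsilon_i,\qquad i=1,2,\dots,
\end{equation}
where the $\varepsilon_i$ are $N(0,\sigma^2)$ errors and the $X^i$ are drawn at random from a rescaled matrix basis, such as the Pauli basis. This is the standard model of compressed sensing tomography \cite{G11,L11,FGLE12}. A state of rank $k$ can be estimated from $n$ measurements with squared Frobenius error of order $\sigma^2kd/n$, up to logarithmic factors, and this order is minimax optimal \cite{KX15,XK16}.

An experimenter who wants error at most $\epsilon$ has to decide from the data when to stop. Carpentier, Eisert, Gross and Nickl \cite[Theorem 1]{CEGN} proved that this is possible without knowledge of the rank. With probability $1-\delta$ their procedure returns an $\epsilon$-accurate estimate after
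\begin{equation}\label{old}
\hat n\le C(\delta)\,\frac{kd(\log d)^\gamma}{\epsilon^2}
\end{equation}
measurements, the noise level being absorbed in the constant. Related confidence sets have since been found for matrix completion \cite{CKLN18}, and anytime-valid confidence sequences for tomography are given in \cite{CBS26}. Even with the logarithms removed, a bound like (\ref{old}) would leave two questions open. It refers to the hardest state of rank $k$, whereas a stopping rule can respond to the state at hand, which in an experiment usually has full rank. It also holds only up to a constant factor, and so does not say what the certificate costs. For a one-dimensional mean, Chow and Robbins \cite{CR65} showed that a sequential rule can match the best fixed sample size to first order.

The main contribution of this paper is a high-dimensional result of that kind, valid spectrum by spectrum. We define a benchmark $n^*(\theta,\epsilon)$: the sample size needed by an oracle who knows the eigenvalues of $\theta$ and whose measurement effort is spread evenly over all $d^2$ basis elements. Above an explicit threshold, a single procedure stops by time $(1+\kappa)n^*(\theta,(1-\kappa)\epsilon)$ for every $\theta$, where $\kappa>0$ is as small as we like. No procedure succeeds on the states with that spectrum by time $(1-\kappa)n^*(\theta,(1+\kappa)\epsilon)$, even if it is told the spectrum. Both statements are non-asymptotic and include the regime $n\ll d^2$, in which most basis elements are never measured. We also show that the threshold cannot be omitted. Connections with matrix denoising and information theory are discussed after the results.

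\section{The framework}

\subsection{Notation}

Let $d\ge2$ and let $\hh_d$ be the real space of Hermitian $d\times d$ complex matrices, with inner product $\langle x,y\rangle=\tr(xy)$. The Frobenius, nuclear and operator norms are $\|\cdot\|_F$, $\|\cdot\|_{S_1}$ and $\|\cdot\|_{op}$. The state space is $\Theta_+=\{\theta\in\hh_d:\theta\succeq0,\ \tr\theta=1\}$. For a state with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ put
$$t_r(\theta)=\sum_{j>r}\lambda_j,\qquad k_\epsilon(\theta)=\min\{r\ge1:t_r(\theta)\le\epsilon\sqrt r\}.$$
The effective rank $k_\epsilon(\theta)$ is at most $\min(\operatorname{rank}\theta,\lceil\epsilon^{-2}\rceil)$. We write $\pi_\theta$ for the law of $U\theta U^*$, where $U$ is a Haar distributed unitary matrix. Its support, the \emph{orbit} of $\theta$, consists of the states with the same spectrum. Throughout,
$$u=\sigma^2/\epsilon^2,\qquad \ell=\log(ed).$$
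Estimators may use auxiliary randomisation.

\subsection{Sensing matrices and errors}

We use the design of \cite[Condition 1b)]{CEGN}. As in the basic construction of that paper, the noise variance is known.

\begin{condition}\label{design}
Let $E_1,\dots,E_{d^2}$ be an orthonormal basis of $\hh_d$ with $\|E_j\|_{op}\le K/\sqrt d$. The $X^i$ are i.i.d.\ uniform on $\{dE_1,\dots,dE_{d^2}\}$. The $\varepsilon_i$ are i.i.d.\ $N(0,\sigma^2)$ and independent of the $X^i$, and $\sigma>0$ is known.
\end{condition}

The Pauli basis has $K=1$, with $d$ a power of two. Write $\mathcal Xx=(\tr(X^ix))_{i\le n}$. We use Liu's restricted isometry property (RIP) \cite[Theorem 2.1]{L11}: for $\tau,\beta\in(0,1)$ there is $C=C(\tau,\beta,K)$ such that, if $n\ge Crd\ell^6$, then with probability at least $1-\beta$
\begin{equation}\label{RIP}
\left|\tfrac1n\|\mathcal Xx\|^2-\|x\|_F^2\right|\le\tau\|x\|_F^2\quad\text{for all }x\in\hh_d\text{ of rank at most }2r.
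\end{equation}
The following standard consequences of positivity are proved in the appendix.

\begin{lemma}\label{cone}
Let $\theta,v\in\Theta_+$ and $x=\theta-v$.

a) For every $r$ we have $\|x\|_{S_1}\le2\sqrt r\|x\|_F+2t_r(\theta)$.

b) If (\ref{RIP}) holds and $k_\epsilon(\theta)\le r$, then $\left|\frac1n\|\mathcal Xx\|^2-\|x\|_F^2\right|\le13\tau(\|x\|_F^2+\epsilon^2)$.
\end{lemma}

\subsection{Estimation with a known spectrum}

In the \emph{denoising model} with precision $s>0$ one observes
\begin{equation}\label{denoise}
Z=\theta+s^{-1/2}G,\qquad G=\sum_jg_jE_j,\quad g_j\text{ i.i.d. }N(0,1).
\end{equation}
The law of $G$ does not depend on the basis and is invariant under unitary conjugation. Measuring each $dE_j$ exactly $n/d^2$ times, if that were possible, would give (\ref{denoise}) with $s=n/\sigma^2$.

Let $\RR_\theta(s)$ be the Bayes risk in (\ref{denoise}) for the prior $\pi_\theta$ and the loss $\|\cdot\|_F^2$. The Bayes rule is unitarily equivariant and so has constant risk on the orbit. Hence $\RR_\theta(s)$ is also the minimax risk when the spectrum is known. It is continuous in $\theta$ and non-increasing in $s$. Our benchmark is
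$$n^*(\theta,\epsilon)=\sigma^2\inf\{s>0:\RR_\theta(s)\le\epsilon^2\}.$$
The next result, proved in the appendix, gives the order of $\RR_\theta$ for every spectrum. It gives the leading constant when most non-zero eigenvalue differences are much larger than $\sqrt{d/s}$.

\begin{proposition}\label{oracle}
Let $p(\theta)=\#\{(i,j):\lambda_i\ne\lambda_j\}$ and
$$\Psi_\theta(s)=\sum_{i,j=1}^d\frac{(\lambda_i-\lambda_j)^2}{2d+s(\lambda_i-\lambda_j)^2}.$$
Then $\Psi_\theta(s)\le\RR_\theta(s)\le\min\{C_0\Psi_\theta(s),\,p(\theta)/s\}$ for a numerical constant $C_0$.
\end{proposition}

\section{Main results}

\subsection{Sequential sampling at the oracle sample size}

\begin{definition}
A sequential procedure consists of a stopping time $\hat n$ in model (\ref{model}) and an estimate $\hat\theta$ computed from the first $\hat n$ measurements. It is an $(\epsilon,\delta)$-certificate if $\pp_\theta(\hat n<\infty,\ \|\hat\theta-\theta\|_F\le\epsilon)\ge1-\delta$ for every $\theta\in\Theta_+$.
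\end{definition}

\begin{theorem}\label{upper}
Assume Condition \ref{design} and let $\epsilon,\delta,\kappa\in(0,1)$. There are a constant $C=C(\kappa,\delta,K)$ and a sequential procedure such that for every $\theta\in\Theta_+$, with $\pp_\theta$-probability at least $1-\delta$, we have $\|\hat\theta-\theta\|_F\le\epsilon$ and
\begin{equation}\label{main}
\hat n\le\max\Big\{(1+\kappa)\,n^*\big(\theta,(1-\kappa)\epsilon\big),\ \ C\big(k_\epsilon(\theta)d\ell^6+wu\big)\Big\},
\end{equation}
where $w=\sqrt d+\min(d,u)$. If $\theta$ has rank $k$ and $\lambda_k\ge C\epsilon$, then the same procedure also satisfies (\ref{main}) with $w=k^2\sqrt d$.
\end{theorem}

The first entry of the maximum is best possible. The converse applies to all procedures, including those designed for one particular spectrum.

\begin{theorem}\label{lower}
Assume Condition \ref{design} and let $\epsilon,\beta,\kappa\in(0,1)$. There is $C=C(\kappa,\beta,K)$ with the following property. If $\theta\in\Theta_+$ and
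$$n:=(1-\kappa)\,n^*\big(\theta,(1+\kappa)\epsilon\big)\ \ge\ C\big(k_\epsilon(\theta)d\ell^6+u\big),$$
then every sequential procedure satisfies
$$\int\pp_\vartheta\big(\hat n\le n,\ \|\hat\theta-\vartheta\|_F\le\epsilon\big)\,d\pi_\theta(\vartheta)\le\beta.$$
\end{theorem}

For states of rank $k$ we have $p(\theta)\le k(2d-k)$. After renaming $\kappa$, Theorem \ref{upper} and Proposition \ref{oracle} therefore replace (\ref{old}) by
$$\hat n\le\max\Big\{(1+\kappa)\frac{\sigma^2k(2d-k)}{\epsilon^2},\ \ C\Big(kd\ell^6+\frac{\sigma^2d}{\epsilon^2}\Big)\Big\},$$
whose leading term does not depend on $\delta$. The theorem is equally informative at full rank. In tomography $\sigma^2$ is of order $d/T$, where $T$ is the number of preparations per observable. As soon as $\sigma^2\ge\ell^6$, the second entry in (\ref{main}) is $O(\sigma^2d/\epsilon^2)$ for \emph{every} state, which is the order of the cost of a pure state. For example, a mixture of a rank $k$ state with $I/d$ still has $p(\theta)\le k(2d-k)$, whereas (\ref{old}) has to be applied to it with rank $d$.

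Taking the worst case over states of a given rank yields the exact minimax stopping time.

\begin{corollary}\label{minimax}
Fix $\kappa,\delta\in(0,1)$ and $K$. Let $d\to\infty$, and let $k,\epsilon,\sigma$ vary so that $u/\ell^6\to\infty$ and $k\epsilon^2\to0$. Assume that $k=1$, or $k\to\infty$, or $u=o(d)$. Put $n_k=\sigma^2k(2d-k)/\epsilon^2$.

a) There are $(\epsilon,\delta)$-certificates, not depending on $k$, such that eventually $\pp_\theta(\hat n\le(1+\kappa)n_k)\ge1-\delta$ for all states of rank at most $k$.

b) For any sequential procedures there are states of rank $k$ with $\pp_\theta(\hat n\le(1-\kappa)n_k,\ \|\hat\theta-\theta\|_F\le\epsilon)\to0$.
\end{corollary}

The condition $u=o(d)$ is automatic in the compressed sensing regime $n_k=o(d^2)$.

\subsection{From denoising to designs with the RIP}

Both theorems rest on a comparison of (\ref{model}) with (\ref{denoise}). For a linear map $A:\hh_d\to\rr^n$ put $Q(x)=\|Ax\|^2$. The \emph{experiment $Q$} consists of observing $A\theta+N(0,I_n)$; by sufficiency it depends on $A$ only through $Q$. Conditionally on the design, (\ref{model}) is the experiment $\|\mathcal X\cdot\|^2/\sigma^2$, and (\ref{denoise}) is the experiment $s\|\cdot\|_F^2$.

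\begin{theorem}\label{transfer}
Let $\KK\subset\Theta_+$ be compact, let $s,\rho>0$ and $0<h\le1/50$, and suppose that
\begin{equation}\label{iso}
\big|Q(x)-s\|x\|_F^2\big|\le h^2s(\|x\|_F^2+\rho^2)\quad\text{for all }x\in\KK-\Theta_+.
\end{equation}

a) Suppose that in the denoising model with precision $(1-3h)s$ some estimator has risk at most $\rho^2$ on $\KK$. Then in the experiment $Q$ there is an estimator $\hat\theta\in\Theta_+$ with
$$\sup_{\theta\in\KK}\pp_\theta\big(\|\hat\theta-\theta\|_F>(1+7h)\rho\big)\le\frac{20}{h^4s\rho^2}.$$

b) Suppose that $\KK$ is the orbit of $\theta$ and $\rho^2=\RR_\theta((1+h)s)$. Then, for a numerical constant $C_1$, every estimator in the experiment $Q$ satisfies
$$\int\pp_\vartheta\big(\|\hat\theta-\vartheta\|_F\le(1-20h)\rho\big)\,d\pi_\theta(\vartheta)\le\frac{C_1}{h^4s\rho^2}.$$
\end{theorem}

Besides changing the design, the theorem turns a bound on the expected loss into one that holds with high probability, at the price of a factor $1+O(h)$ only. This is what a stopping rule with the exact constant requires.

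\subsection{The price of a certificate}

The second entry of (\ref{main}) cannot be omitted, because a certificate has to exclude alternatives that the oracle may ignore.

\begin{theorem}\label{price}
Assume Condition \ref{design} with the Pauli basis. There is a numerical $c>0$ such that every $(\epsilon,\delta)$-certificate with $\delta\le1/8$ has the following properties.

a) Every orbit on which $k_{2\epsilon}\ge3$ contains a state $\theta$ with $\pp_\theta(\hat n>c\,k_{2\epsilon}(\theta)d)\ge1/2$.

b) If $\epsilon\le c/\sqrt d$, then at $\theta=I/d$, where $n^*=0$, we have $\pp_\theta(\hat n>c\,u\min(d,u))\ge1/2$.
\end{theorem}

Part b) is a version for states of the signal detection bound in \cite{CN15}.

\subsection{Conclusions}

Above the threshold in (\ref{main}), neither the unknown spectrum, nor the random subsampling of the basis, nor the certificate costs anything to first order.

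Several ingredients have precedents. In the denoising model, optimal equivariant estimators are known asymptotically for fixed rank \cite{GD17} and for rank proportional to $d$ \cite{BABP16}. A link between denoising risks and recovery from Gaussian designs is described in \cite{DGM13}. Lemma \ref{adapt} below combines the estimation of eigenvalues from a second sample \cite{Lam16} with the blockwise approximation of monotone oracles \cite{CT01}. The lower bound in Proposition \ref{oracle} is of the type developed in \cite{W22}. The proof of Theorem \ref{transfer} uses the relation between mutual information and mean square error \cite{GSV05} and its pathwise form \cite{VW12}. The comparison (\ref{compare}) is an approximate linear version of the monotonicity of information under contractions \cite{AL24}. The passage from concentration of a free energy to concentration of the error is familiar from Bayesian mean field models \cite{BM19}. Our validation statistics are the residual sum of squares of \cite{CEGN} and projected versions of their $U$-statistic.

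The results have limitations. The noise is Gaussian with known variance. The estimator of Theorem \ref{transfer} comes from a minimax argument, and we make no claim that it can be computed efficiently. The power of $\ell$ in the threshold is inherited from (\ref{RIP}). Finally, if $k\ge2$ is bounded, $u\gtrsim d$, and some non-zero eigenvalue is $O(\epsilon)$, then Theorem \ref{upper} gives the minimax stopping time only up to a constant factor.

\section{Proofs}

\subsection{Proof of Theorem \ref{upper}}

We may assume $\kappa\le1/2$. Put $h=\kappa/50$. In this proof $\lesssim$ hides constants that depend only on $\kappa$ and $K$, and $L=L(\kappa,\delta,K)$ is a sufficiently large constant. We first match the oracle in the denoising model, then move to model (\ref{model}), then estimate the error, and finally define the stopping rule.

\medskip\noindent\textbf{STEP I: adaptation to the spectrum.}

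\begin{lemma}\label{adapt}
There is $C_h$ such that the following holds whenever $s\rho^2\ge C_h\sqrt d$. In the denoising model with precision $(1+h)s$ there is an estimator whose risk is at most $(1+h)^2\rho^2$ at every $\theta$ with $\RR_\theta(s)\le\rho^2$.
\end{lemma}

\begin{proof}
Using auxiliary noise, split the observation into independent observations $Z,Z'$ with precisions $s$ and $hs$. Let $\phi_1,\dots,\phi_d$ be the eigenvectors of $Z$, in decreasing order of the eigenvalues. Put
$$m=\lceil6s\rho^2/d+24\sqrt d/h\rceil.$$
Partition $\{1,\dots,d\}$ as follows. The first $m$ and the last $m$ indices are singletons. The remaining indices, if any, form at most $m$ intervals of length at most $2d/m$. Let $\mathcal L$ be the span of the projections $\sum_{j\in B}\phi_j\phi_j^*$ over the blocks $B$. The estimator is the orthogonal projection of $Z'$ onto $\mathcal L$. Its risk is at most
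\begin{equation}\label{biasvar}
\ee\operatorname{dist}(\theta,\mathcal L)^2+\frac{\min(d,3m)}{hs}.
\end{equation}
Since $\min(d,3m)\le\sqrt{18s\rho^2}+75\sqrt d/h$, the second term is at most $h\rho^2$ if $C_h$ is large.

The Bayes rule for $\pi_\theta$ is $\theta^*(Z)=s^{-1}\nabla\log\int e^{s\langle Z,v\rangle}d\pi_\theta(v)$. As the gradient of a convex, unitarily invariant function it has the form $\sum_j\xi_j\phi_j\phi_j^*$ with $\xi_1\ge\dots\ge\xi_d$. Its risk at $\theta$ is at most $\rho^2$. By Proposition \ref{oracle},
$$\frac1d\sum_{i,j}\min\{(\lambda_i-\lambda_j)^2,d/s\}\le3\Psi_\theta(s)\le3\rho^2.$$
So for some $c\in\{\lambda_1,\dots,\lambda_d\}$, the vector $\lambda$ is within Euclidean distance $\sqrt3\rho$ of a vector that equals $c$ in all but $3s\rho^2/d\le m/2$ coordinates. By the Hoffman--Wielandt inequality, $\xi$ is within distance $\zeta=\|\theta^*-\theta\|_F+\sqrt3\rho$ of the same vector, and $\ee\zeta^2\le9\rho^2$.

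If $2m\ge d$, then $\theta^*\in\mathcal L$. Otherwise the monotonicity of $\xi$ shows that $\xi_m-c$ and $c-\xi_{d-m+1}$ are both at most $\zeta\sqrt{2/m}$. The oscillations of $\xi$ over the middle blocks add up to at most $\xi_m-\xi_{d-m+1}$, and so
$$\operatorname{dist}(\theta^*,\mathcal L)\le\sqrt{2d/m}\,(\xi_m-\xi_{d-m+1})\le4\zeta\sqrt d/m\le h\zeta/6.$$
The first term in (\ref{biasvar}) is thus at most $(1+h/2)^2\rho^2$, which proves the lemma.
\end{proof}

\medskip\noindent\textbf{STEP II: the estimators.}
For a sample size $n\ge Lu\sqrt d$ put $s=n/\sigma^2$, $\rho_0=(1-\kappa)\epsilon$ and $\rho=(1+h)\rho_0\ge\epsilon/2$. Consider the compact set
$$\KK_n=\Big\{\theta\in\Theta_+:\ \RR_\theta\Big(\frac{1-3h}{1+h}\,s\Big)\le\rho_0^2,\quad Lk_\epsilon(\theta)d\ell^6\le n\Big\}.$$
Lemma \ref{adapt} provides the denoising estimator required in Theorem \ref{transfer}a) for $\KK_n$. By (\ref{RIP}) with $\tau=h^2/52$ and Lemma \ref{cone}b), the form $Q=\|\mathcal X\cdot\|^2/\sigma^2$ satisfies (\ref{iso}) with probability at least $1-\delta/4$. For each of the finitely many designs for which it does, let $v_n$ be the estimator of Theorem \ref{transfer}a). For other designs, for smaller $n$, or if $\KK_n$ is empty, put $v_n=I/d$. Since $(1+7h)\rho\le(1-10h)\epsilon$ and $s\rho^2\ge L/4$, we obtain
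\begin{equation}\label{good}
\pp_\theta\big(\|v_n-\theta\|_F>(1-10h)\epsilon\big)\le\delta/2\qquad\text{if }n\ge Lu\sqrt d\text{ and }\theta\in\KK_n.
\end{equation}

\medskip\noindent\textbf{STEP III: estimating the error.}
Let $\theta,v\in\Theta_+$ be arbitrary, with $v$ known. Write $\Delta=\theta-v$, $f=\|\Delta\|_F$ and $F=f+\epsilon$, so that $\sigma^2\le uF^2$. Call $r\le d$ \emph{admissible} if $t_r(v)\le2\epsilon\sqrt r$; this can be checked from $v$. For admissible $r$, Lemma \ref{cone}a) with the two states interchanged gives $\|\Delta\|_{S_1}\le4\sqrt rF$. Hence the numbers $a_j=d\langle E_j,\Delta\rangle$ satisfy
\begin{equation}\label{aj}
\max_ja_j^2\lesssim rdF^2,\qquad\sum_ja_j^2=d^2f^2.
\end{equation}
Take a validation sample of even size $m$ and form the residuals $z_i=Y_i-\tr(X^iv)$.

The variable $m^{-1}\sum_iz_i^2-\sigma^2$ has mean $f^2$. By (\ref{aj}) its variance is $\lesssim F^4(rd+u^2)/m$. Let $T_0$ be the square root of its positive part.

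Next, for admissible $r$, let $V$ be the projection onto $r$ leading eigenvectors of $v$, and put $V^\perp=I-V$. The map $\TT x=x-V^\perp xV^\perp$ is an orthogonal projection of rank at most $2rd$, and $\|\TT E_j\|_F^2\le2\|VE_j\|_F^2\le2K^2r/d$. Put
$$g=\|\TT\theta-v\|_F,\qquad\gamma=\tr(V^\perp\theta).$$
By positivity $|g-f|\le\|V^\perp\theta V^\perp\|_F\le\gamma$, and so $f\le g+\gamma\le f+2\gamma$.

Let $W_1,W_2$ be the averages of $z_iX^i$ over the two halves of the sample. They have mean $\Delta$ and covariance at most $2\Sigma/m$, where $\Sigma E_j=(a_j^2+\sigma^2)E_j$. The statistics
$$\widehat{g^2}=\langle\TT W_1,W_2\rangle+\|V^\perp vV^\perp\|_F^2,\qquad\hat\gamma=t_r(v)-\langle V,W_1\rangle$$
are unbiased for $g^2$ and $\gamma$. For $r=d$ we have $\gamma=0$ and use $\hat\gamma=0$ instead. By (\ref{aj}), the Hilbert--Schmidt norm of $\TT\Sigma\TT$ satisfies
$$\|\TT\Sigma\TT\|_{HS}^2\le2\max_ja_j^2\sum_ja_j^2\|\TT E_j\|_F^2+4rd\sigma^4\lesssim F^4(r^2d^2+rdu^2).$$
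Using also $\|\Sigma\|\lesssim F^2(rd+u)$ and $\|V\|_F^2=r$, we get
\begin{align*}
\operatorname{Var}\widehat{g^2}&\le\frac{4\|\Sigma\|f^2}{m}+\frac{4\|\TT\Sigma\TT\|_{HS}^2}{m^2}\lesssim F^4\Big(\frac{rd+u}{m}+\frac{r^2d^2+rdu^2}{m^2}\Big),\\
\operatorname{Var}\hat\gamma&\le\frac{2r\|\Sigma\|}{m}\lesssim F^2\,\frac{r^2d+ru}{m}.
\end{align*}
Let $T_r=\max(\widehat{g^2},0)^{1/2}+\hat\gamma$.

Say that one of these statistics \emph{errs} if it lies outside
\begin{equation}\label{interval}
[\,f-2hF,\ f+2\gamma+2hF\,],
\end{equation}
with $\gamma=0$ for $T_0$. Chebyshev's inequality and $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ give the error probabilities in the table below, up to constants. We call a statistic \emph{active} when the condition in the last column holds.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
statistic&error probability&active if\\\hline
$T_0$&$\frac{rd+u^2}{m}$&$m\ge L(rd\ell+u^2)$ for some admissible $r$\\
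$T_d$&$\frac{d^2+u}{m}+\frac{d^4+d^2u^2}{m^2}$&$m\ge L(d^2+du)$\\
$T_r$, $r=2^i<d$&$\frac{r^2d+ru}{m}+\frac{r^2d^2+rdu^2}{m^2}$&$m\ge L(r^3d+ru\sqrt d)$ and $r$ is admissible
\end{tabular}
\end{center}

\medskip\noindent\textbf{STEP IV: the stopping rule.}
We maintain two disjoint samples. At stage $j=0,1,\dots$ the first is enlarged to size $n_j=\lceil(1+h)^j\rceil$ and the second to size $m_j=2\lceil hn_j/2\rceil$. We compute $v=v_{n_j}$ from the first sample and the active statistics from the second. If one of them is at most $(1-4h)\epsilon$, we stop and return $\hat\theta=v$, so that $\hat n=n_j+m_j$.

Condition on all the estimates $v_{n_j}$; they are independent of the second sample. We sum the error probabilities of the active statistics over all stages, using $\sum_{j:m_j\ge x}m_j^{-1}\lesssim1/x$. The sum for $T_d$ is $\lesssim1/L$. The sum for $T_r$ is $\lesssim(r^{-1}+d^{-1/2})/L$, and these bounds add up to $\lesssim1/L$ over the powers of two below $d$. For $T_0$, the terms $u^2/m_j$ add up to $\lesssim1/L$. The terms $rd/m_j$ are at most $\min\{1/(L\ell),d^2/m_j\}$ and occur only for $m_j\ge Ld\ell$. There are $\lesssim\ell$ stages with $Ld\ell\le m_j\le Ld^2\ell$, so these terms also add up to $\lesssim1/L$.

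Thus, for $L$ large, no active statistic ever errs, with probability at least $1-\delta/2$. On this event stopping implies $f-2h(f+\epsilon)\le(1-4h)\epsilon$, that is, $\|\hat\theta-\theta\|_F\le\epsilon$.

It remains to bound $\hat n$. Let $j$ be the first stage with
$$n_j>M:=\max\big\{(1+5h)n^*(\theta,\rho_0),\ C'(k_\epsilon(\theta)d\ell^6+wu)\big\},$$
where $C'$ is large in terms of $L$ and $h$. Since $(1+5h)(1-3h)\ge1+h$, we have $\theta\in\KK_{n_j}$. By (\ref{good}), the error at this stage satisfies $f\le(1-10h)\epsilon$ outside a further event of probability $\delta/2$. Every $r\ge k_\epsilon(\theta)$ is then admissible, because $t_r(v)\le t_r(\theta)+\sqrt rf$. So $T_0$ is active if $u\le d$, and $T_d$ is active if $u>d$. By (\ref{interval}), any active statistic with $\gamma\le h\epsilon$ is at most $(1-4h)\epsilon$. The procedure has therefore stopped by stage $j$, and
$$\hat n\le n_j+m_j\le(1+h)^2M+4\le(1+3h)M.$$
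This proves (\ref{main}).

Finally let $\theta$ have rank $k$ and $\lambda_k\ge4\epsilon/h$. We may assume $k^2\sqrt d<\min(d,u)$, since otherwise the last claim of the theorem follows from the first. Define $M$ with $w=k^2\sqrt d$, and let $r<d$ be the smallest power of two with $r\ge k$. As $k^3d\le ku\sqrt d$, the statistic $T_r$ is active at stage $j$. The Eckart--Young theorem gives $\|V^\perp v\|_F\le f$, so $\|V^\perp\theta\|_F\le2f$. Since $\theta\preceq\theta^2/\lambda_k$, it follows that $\gamma\le4f^2/\lambda_k\le h\epsilon$, and we conclude as before. \qed

\subsection{Proof of Theorem \ref{lower}}

Put $h=\kappa/50$, $s=\lfloor n\rfloor/\sigma^2$ and $\rho^2=\RR_\theta((1+h)s)$. Since $(1+h)\lfloor n\rfloor<n^*(\theta,(1+\kappa)\epsilon)$, we have $\rho>(1+\kappa)\epsilon$. Hence $(1-20h)\rho\ge\epsilon$ and $s\rho^2\ge\lfloor n\rfloor/u$. By (\ref{RIP}) and Lemma \ref{cone}b), the first $\lfloor n\rfloor$ design matrices satisfy (\ref{iso}) for the orbit of $\theta$, with probability at least $1-\beta/2$.

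Consider the estimator that equals $\hat\theta$ on $\{\hat n\le n\}$ and $I/d$ otherwise. It depends only on the first $\lfloor n\rfloor$ measurements. Theorem \ref{transfer}b), applied conditionally on the design, bounds the integral by $\beta/2+C_1u/(h^4\lfloor n\rfloor)$. This is at most $\beta$ if $C$ is large. \qed

\subsection{Proof of Corollary \ref{minimax}}

In each of the three cases the second entry of (\ref{main}) is $o(kdu)$; for $k=1$ use $w=\sqrt d$. Part a) follows from $p(\theta)\le k(2d-k)$ and Theorem \ref{upper}, applied with a smaller $\kappa$.

For b), take $\lambda_j=2(k+1-j)/(k(k+1))$ for $j\le k$, and fix $a\in(0,1)$. Of the $k(2d-k)$ pairs $(i,j)$ with $\min(i,j)\le k$, at most $k+4akd$ have $|\lambda_i-\lambda_j|<a/k$. If $s\asymp kd/\epsilon^2$, then each remaining pair contributes $(1-o(1))/s$ to $\Psi_\theta(s)$, because $k\epsilon^2\to0$. As $a$ is arbitrary, Proposition \ref{oracle} gives $\RR_\theta(s)\sim k(2d-k)/s$. Hence $n^*(\theta,b\epsilon)\sim n_k/b^2$ for every fixed $b>0$. Now apply Theorem \ref{lower} with a smaller $\kappa$ and arbitrarily small $\beta$. \qed

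\subsection{Proof of Theorem \ref{transfer}}

\noindent\textbf{STEP I: information identities.}
Let $\pi$ be a prior on $\KK$ and let $I_\pi(Q)$ be the mutual information between parameter and observation in the experiment $Q$. Take $\vartheta\sim\pi$ and an independent standard Brownian motion $B$ in $\rr^n$, and put $Z_t=tA\vartheta+B_t$. Then $Z_t$ is sufficient for the path up to time $t$, and observing it is the experiment $tQ$. Write
$$\bar\theta_t=\ee[\vartheta|Z_t]\in\Theta_+,\qquad q(t)=\ee Q(\vartheta-\bar\theta_t).$$
The function $q$ is non-increasing. The log-likelihood ratio of the law of $Z_t$ given $\vartheta$ to its marginal law is
$$i_t=-\log\int\exp\Big\{\langle A(v-\vartheta),B_t\rangle-\frac t2Q(v-\vartheta)\Big\}\,d\pi(v).$$
Put $D_t=\ee[i_t|\vartheta]$, so that $\ee D_t=I_\pi(tQ)$. It\^o's formula gives
\begin{equation}\label{ito}
i_b-i_a=\frac12\int_a^bQ(\vartheta-\bar\theta_t)\,dt+\int_a^b\langle A(\vartheta-\bar\theta_t),dB_t\rangle.
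\end{equation}
In particular $\frac d{dt}I_\pi(tQ)=q(t)/2$, which is the identity of \cite{GSV05}. The gradient of $i_t$ with respect to $B_t$ is $A(\vartheta-\bar\theta_t)$. The Gaussian Poincar\'e inequality, applied given $\vartheta$, therefore yields
\begin{equation}\label{poincare}
\ee(i_t-D_t)^2\le t\,q(t).
\end{equation}
If $\pi(S)>0$ and $\pi_S=\pi(\cdot|S)$, then
\begin{equation}\label{condition}
0\le\ee[D_t|\vartheta\in S]-I_{\pi_S}(tQ)\le\log(1/\pi(S)).
\end{equation}
Indeed, the middle expression is the Kullback--Leibler divergence between the marginal laws of $Z_t$ under $\pi_S$ and under $\pi$, and their density ratio is at most $1/\pi(S)$.

Now let $Q_0,Q_1$ be two experiments. We claim that for any constant $c$,
\begin{equation}\label{compare}
Q_0\le Q_1+c\ \text{ on }\KK-\KK\quad\Longrightarrow\quad I_\pi(Q_0)\le I_\pi(Q_1)+c/4.
\end{equation}
The experiment $t_0Q_0+t_1Q_1$ consists of two conditionally independent observations. Let $\vartheta'$ be a draw from the posterior given both. Apply the derivative identity to one observation, conditionally on the other. By the chain rule for mutual information,
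$$\partial_{t_j}I_\pi(t_0Q_0+t_1Q_1)=\tfrac14\ee Q_j(\vartheta-\vartheta'),\qquad j=0,1,$$
and these derivatives are continuous because the prior has bounded support. Along the segment from $(1,0)$ to $(0,1)$ the derivative is $\frac14\ee(Q_1-Q_0)(\vartheta-\vartheta')\ge-c/4$. This proves (\ref{compare}).

Write $N=s\rho^2$ and $J_\pi(x)=I_\pi(x\|\cdot\|_F^2)$, so that $2J_\pi'(x)$ is the Bayes risk in the denoising model with precision $x$. By (\ref{iso}) and (\ref{compare}), for every prior $\mu$ on $\KK$ and $0<t\le2$,
\begin{equation}\label{sandwich}
J_\mu((1-h^2)ts)-h^2N\le I_\mu(tQ)\le J_\mu((1+h^2)ts)+h^2N.
\end{equation}

\medskip\noindent\textbf{STEP II: part a).}
By hypothesis $J_\mu'\le\rho^2/2$ on $[(1-3h)s,\infty)$, for every prior $\mu$ on $\KK$. So (\ref{sandwich}) gives
\begin{equation}\label{increment}
I_\mu((a+h)Q)-I_\mu(aQ)\le\tfrac12hN+3h^2N\qquad\text{for }a\in\{1-2h,1-h\}.
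\end{equation}
Fix a prior $\pi$. The case $a=1-2h$ and the monotonicity of $q$ show that $q(t)\le2N$ for $t\ge1-h$.

From now on let $a=1-h$. Let $S$ be the set of parameters at which $D_1-D_a>\frac12hN+4h^2N$. If $\pi(S)>0$, then (\ref{condition}) and (\ref{increment}) for $\mu=\pi_S$ give
$$\tfrac12hN+4h^2N\le\ee[D_1-D_a|\vartheta\in S]\le\tfrac12hN+3h^2N+\log(1/\pi(S)).$$
Hence $\pi(S)\le e^{-h^2N}\le1/(h^4N)$. By (\ref{poincare}) and It\^o's isometry, each of $i_1-D_1$, $i_a-D_a$ and the stochastic integral in (\ref{ito}) over $[a,1]$ has second moment at most $2N$. So, by Chebyshev's inequality, with probability at least $1-19/(h^4N)$,
$$\frac12\int_a^1Q(\vartheta-\bar\theta_t)\,dt\le\tfrac12hN+5h^2N.$$
The time average $\tilde\theta=h^{-1}\int_a^1\bar\theta_t\,dt\in\Theta_+$ is a randomised estimator in the experiment $Q$, since the path can be generated from $Z_1$ by a Brownian bridge. On the above event, convexity gives $Q(\vartheta-\tilde\theta)\le(1+10h)N$. Then (\ref{iso}) gives $\|\vartheta-\tilde\theta\|_F\le(1+6h)\rho$.

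Thus, for every prior, the Bayes probability of an error larger than $(1+6h)\rho$ is at most $19/(h^4N)$. Let $\KK'\subset\KK$ be finite. The vectors of error probabilities on $\KK'$ of randomised $\Theta_+$-valued estimators form a convex set. By the separating hyperplane theorem, one estimator has error probability at most $19.5/(h^4N)$ at every point of $\KK'$. Take for $\KK'$ a sufficiently fine net of $\KK$. Part a) follows, because $\theta\mapsto\pp_\theta$ is Lipschitz in total variation.

\medskip\noindent\textbf{STEP III: part b).}
Let $\pi=\pi_\theta$ and $b=1+h$. In this step $O(\cdot)$ hides numerical constants. Since $x\Psi_\theta(x)$ increases with $x$, Proposition \ref{oracle} gives $\RR_\theta(s/2)=O(\rho^2)$. By (\ref{sandwich}) we get $I_\pi(Q)-I_\pi(3Q/4)=O(N)$, and hence $q(t)=O(N)$ for $t\ge1$.

Let $S$ be the set of parameters at which $D_b-D_1<\frac12hN-6h^2N$, and suppose that $\pi(S)>0$. In the denoising model, the analogue of $D_t$ is constant on the orbit, by unitary invariance. So (\ref{condition}) for that model reads
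$$J_\pi-\log(1/\pi(S))\le J_{\pi_S}\le J_\pi.$$
Combine this with (\ref{condition}) for $Q$ and with (\ref{sandwich}) for $\mu=\pi_S$. As $J_\pi'\ge\rho^2/2$ on $(0,bs]$, we find
\begin{align*}
\ee[D_b-D_1|\vartheta\in S]&\ge J_\pi((1-h^2)bs)-J_\pi((1+h^2)s)-2h^2N-2\log(1/\pi(S))\\
&\ge\tfrac12hN-4h^2N-2\log(1/\pi(S)).
\end{align*}
Hence $\pi(S)\le e^{-h^2N}$. Together with (\ref{poincare}) this shows that
\begin{equation}\label{large}
i_b-i_1\ge\tfrac12hN-7h^2N
\end{equation}
outside an event of probability $O(1/(h^4N))$.

Let $\hat\theta$ be any estimator based on $Z_1$. Projection onto the convex set $\Theta_+$ does not increase its error, so we may assume $\hat\theta\in\Theta_+$. Put $x=\vartheta-\hat\theta$ and
$$\Lambda=i_b-i_1-\tfrac h2Q(x)-\langle Ax,B_b-B_1\rangle.$$
Then $e^\Lambda$ is the ratio of two densities, evaluated at $Z_b-Z_1$. The numerator is the density of $N(hA\hat\theta,hI_n)$, and the denominator is the conditional density of $Z_b-Z_1$ given $Z_1$. Consequently $\ee e^\Lambda=1$ and $\pp(\Lambda>h^2N)\le e^{-h^2N}$.

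If $\|x\|_F\le\rho$, then $Q(x)\le2N$ by (\ref{iso}). Given such an $x$, the variable $\langle Ax,B_b-B_1\rangle$ is centred with variance at most $2hN$, so it exceeds $h^2N$ with probability $O(1/(h^4N))$. In view of (\ref{large}), outside an event of probability $O(1/(h^4N))$ the inequality $\|x\|_F\le\rho$ implies $Q(x)\ge(1-18h)N$. By (\ref{iso}) it then implies $\|x\|_F^2\ge(1-19h)\rho^2$. This proves b). \qed

\subsection{Proof of Theorem \ref{price}}

Let $\mu$ be a prior on states at distance more than $2\epsilon$ from $\theta$. Let $\eta$ be the total variation distance between the laws of the first $n$ measurements under $\theta$ and under the mixture over $\mu$. The event $\{\hat n\le n,\ \|\hat\theta-\theta\|_F\le\epsilon\}$ has probability at most $\delta$ under the mixture, so $\pp_\theta(\hat n\le n)\le2\delta+\eta$. It suffices to achieve $\eta\le1/4$.

a) Let $\theta=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $k=k_{2\epsilon}(\theta)$. Let $r$ be the largest power of two with $2r<k$, so that $r\ge k/4$. Cut the diagonal into consecutive blocks of length $r$. For each $j\ge2$ subtract $\lambda_{jr}$ from every entry of the $j$th block, and spread the removed mass evenly over the first block. This gives a state $\theta'$. The removed mass is at least $t_{2r}(\theta)>2\epsilon\sqrt{2r}$, so $\|\theta'-\theta\|_F>2\epsilon$. The difference $\theta'-\theta$ is diagonal and constant on blocks, and hence lies in the span of $d/r$ Pauli matrices. Therefore $\eta\le n/(rd)$, and we take $n=\lfloor rd/4\rfloor$.

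b) Let $E_1=I/\sqrt d$ and $\theta_\omega=I/d+(3\epsilon/d)\sum_{j\ge2}\omega_jE_j$, with independent uniform signs $\omega_j$. Then $\|\theta_\omega-I/d\|_F>2\epsilon$. Hoeffding's inequality and a net of the unit sphere give $\|\sum_j\omega_jE_j\|_{op}=O(\sqrt d)$ with probability at least $7/8$. On this event $\theta_\omega\in\Theta_+$, if $c$ is small.

Put $a=9/u$ and $\varrho=d^{-2}\sum_{j\ge2}\omega_j\omega_j'$, where $\omega'$ is an independent copy of $\omega$. The $\chi^2$-divergence of the mixture over all $\omega$ from the law under $I/d$ satisfies
$$1+\chi^2\le\ee(\cosh a+\varrho\sinh a)^n\le(\cosh a)^n\,\ee e^{n\varrho\tanh a}\le\exp\Big(\frac{na^2}2+\frac{n^2a^2}{2d^2}\Big).$$
For $n\le cu\min(d,u)$ and $c$ small, the total variation distance is thus at most $1/8$. Conditioning on $\theta_\omega\in\Theta_+$ adds at most $1/8$. \qed

\section{Appendix}

\subsection{Proof of Lemma \ref{cone}}

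a) Since $x\preceq\theta$, the $j$th largest eigenvalue of $x$ is at most $\lambda_j$. The positive eigenvalues of $x$ therefore sum to at most $\sqrt r\|x\|_F+t_r(\theta)$. As $\tr x=0$, this sum equals $\|x\|_{S_1}/2$.

b) Group the eigenvalues of $x$ by decreasing modulus, to write $x=\sum_ix_i$ with each $x_i$ of rank at most $r$. By a),
$$\sum_i\|x_i\|_F\le\|x\|_F+\|x\|_{S_1}/\sqrt r\le3\|x\|_F+2\epsilon.$$
Polarisation of (\ref{RIP}) gives $|\frac1n\langle\mathcal Xx_i,\mathcal Xx_j\rangle-\langle x_i,x_j\rangle|\le\tau\|x_i\|_F\|x_j\|_F$. Sum over $i,j$ and use $(3y+2z)^2\le13(y^2+z^2)$. \qed

\subsection{Proof of Proposition \ref{oracle}}

We may take $\theta=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$.

\medskip\noindent\emph{The lower bound.}
Let $\theta^*$ be the Bayes rule and put $M(x)=\ee\theta^*(x+s^{-1/2}G)$. The map $M$ is smooth, and $M(UxU^*)=UM(x)U^*$. So $M(\theta)$ is diagonal, with entries $\lambda_i+b_i$, say. Differentiate the equivariance relation in $U$. If $\lambda_i\ne\lambda_j$, we find that the derivative $M'(\theta)$ acts as the scalar $1+(b_i-b_j)/(\lambda_i-\lambda_j)$ on the two-dimensional space of Hermitian matrices supported on the entries $(i,j)$ and $(j,i)$.

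By the Cram\'er--Rao inequality, the total variance of $\theta^*$ is at least $\|M'(\theta)\|_{HS}^2/s$. Its squared bias is $\sum_ib_i^2\ge\frac1{2d}\sum_{i,j}(b_i-b_j)^2$. Hence
$$\RR_\theta(s)\ge\sum_{(i,j):\lambda_i\ne\lambda_j}\Big[\frac{(b_i-b_j)^2}{2d}+\frac1s\Big(1+\frac{b_i-b_j}{\lambda_i-\lambda_j}\Big)^2\Big].$$
Minimising each term over $b_i-b_j$ gives $\Psi_\theta(s)$.

\medskip\noindent\emph{The bound $C_0\Psi_\theta(s)$.}
Fix $c\in\rr$ and put $x=\theta-cI$. Let $x_0$ retain the eigenvalues of $x$ of modulus greater than $\sqrt{d/s}$, and let $r$ be their number. Let $\hat x$ be a best rank $r$ approximation of $Z-cI$. Then $\|\hat x-x_0\|_F^2\le2\langle Z-cI-x_0,\hat x-x_0\rangle$, and so
$$\|\hat x-x_0\|_F\le2\|x-x_0\|_F+2\sqrt{2r/s}\,\|G\|_{op}.$$
Since $\ee\|G\|_{op}^2=O(d)$, the estimator $cI+\hat x$ has risk $O(\sum_j\min\{(\lambda_j-c)^2,d/s\})$ on the whole orbit. Average this bound over $c=\lambda_1,\dots,\lambda_d$.

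\medskip\noindent\emph{The bound $p(\theta)/s$.}
Let $H(Z)=\sum_j\lambda_jy_j$, where $y_1\ge\dots\ge y_d$ are the eigenvalues of $Z$, and put $\psi(t)=\ee H(\theta+\sqrt tG)$. We claim that $\psi$ is concave and that $\psi(t)-\psi(0)\le tp(\theta)/2$.

Start a Hermitian Brownian motion at the diagonal matrix with entries $\lambda_j-\eta j$, where $\eta>0$. Its eigenvalues $y(t)$ form Dyson's Brownian motion \cite[Section 4.3]{AGZ10}. They never collide and have generator $\frac12\sum_j\partial_j^2+\nabla\log P\cdot\nabla$, where $P(y)=\prod_{i<j}(y_i-y_j)$. The drift of $\sum_j\lambda_jy_j(t)$ is
$$\beta(y)=\frac{\sum_j\lambda_j\partial_jP(y)}{P(y)}=\sum_{i<j}\frac{\lambda_i-\lambda_j}{y_i-y_j}\ge0.$$
The polynomial $P$ is harmonic, and hence so are its partial derivatives. The generator therefore annihilates $\beta$. So $\beta(y(t))$ is a non-negative local martingale, and its expectation is non-increasing. Its initial value is at most $p(\theta)/2$. Integrating in $t$ and letting $\eta\to0$ proves the claim.

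Now let $t=1/s$ and use the equivariant estimator $\hat\theta=\nabla H(Z)$, which has the eigenvectors of $Z$ and the eigenvalues of $\theta$. We have $\langle\hat\theta,Z\rangle=H(Z)$ and $\|\hat\theta\|_F^2=\|\theta\|_F^2=\psi(0)$. Differentiation under the expectation gives $\ee\langle\hat\theta,Z-\theta\rangle=2t\psi'(t)$. By concavity,
$$\ee\|\hat\theta-\theta\|_F^2=4t\psi'(t)-2(\psi(t)-\psi(0))\le2(\psi(t)-\psi(0))\le p(\theta)/s.$$
This completes the proof. \qed

\end{document}
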